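# Dimension-Free Stability of the Alexandrov Inner Product at Fréchet Means in Nonnegative Curvature, with an Application to Oblique Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet oblique forests split object predictors by an Alexandrov inner product taken at an anchor, in practice an estimated Fréchet mean. This score can be discontinuous in the anchor. We prove that it is stable at a Fréchet mean, for every bounded law on a separable geodesic space of nonnegative curvature. When the anchor moves by $\rho$, the mean squared change in the score of two independent observations is $O(\rho)$. The order is optimal, and the constant depends only on the radius of the law. If the directions from the mean are essentially separable, as they are in finite dimensions and in multivariate Wasserstein space, then ridge functions along sampled directions are dense in $L^2$. Without separability, every score can vanish almost surely. In the separable case we deduce consistency of a greedy forest with a consistent held-out anchor and held-out directions, for identifiable models with a compact response space whose squared distance has negative type. We also determine which anchors give consistency on finite polyhedral complexes. In phylogenetic tree space, only the star tree does so for all bounded laws.

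## 1 Introduction

Many methods for object data first compute a Fréchet mean and then work with inner products between the geodesics that leave it. Tangent principal component analysis (Fletcher et al., 2004) and linearized optimal transport (Wang et al., 2013) are familiar examples. The Alexandrov inner product $h_\mu(x,\beta)$ at an anchor $\mu$ makes this construction available without a manifold structure. Lin and Lin (2025) use it for binary regression. Chen, Qiu and Yu (2026) use it to define the splits of Fréchet oblique forests.

The consistency theorem of Chen, Qiu and Yu (2026) assumes a deterministic anchor and a score that is already linear in Hilbert or Riemannian coordinates. It also imposes entropy and split-compatibility conditions. In their experiments with several predictors, by contrast, anchors are sample Fréchet means, and observations serve as directions. Two questions therefore remain. Does the score retain the information in the predictor when the space has no linear coordinates? Does it do so when the anchor is estimated? The second question is delicate, because an arbitrarily small displacement of the anchor can change an angle by $\pi$.

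Under a lower curvature bound, the directions from an exact Fréchet mean to the data lie in a Hilbert space (Yokota, 2012; Le Gouic, 2020). This says nothing about nearby anchors. Regularity of the inner product in its base point is known in finite-dimensional Alexandrov spaces away from the singular set (Otsu and Shioya, 1994), without bounds that are uniform over spaces. In Wasserstein space, the stability theory of Delalande and Mérigot (2023) varies the target while fixing a reference measure with a regular density. We know of no bound for a moving anchor that is free of both dimension and regularity assumptions.

We make three contributions. The main one is such a bound, of optimal order, for bounded laws in nonnegative curvature. It shows that minimizing the Fréchet function supplies all the regularity that is needed. Second, under a separability condition that cannot be dropped, we prove that sampled directions generate a dense ridge library. We deduce consistency of a specified greedy forest with an independently estimated anchor, for compact responses whose squared distance has negative type. This covers every bounded law on $\mathcal W_2(\mathbb R^k)$, including laws of discrete or singular measures. It extends to curved predictors the Euclidean consistency theory of Cattaneo et al. (2024) and Zhan et al. (2022). Third, we characterize the valid anchors on finite polyhedral complexes, where the Fréchet mean can be the wrong choice.

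## 2 Methodology

### 2.1 Alexandrov inner product

Let $(\mathcal M_X,d)$ be a separable geodesic space. Throughout, we fix a Borel choice of a geodesic between each pair of points. When the anchor $p$ is understood, $x_t$, $0\le t\le1$, denotes the chosen constant-speed geodesic from $p$ to $x$. Put

$$
\tilde h_p(x,y)=\tfrac12\{d^2(p,x)+d^2(p,y)-d^2(x,y)\},\qquad
h_p(x,y)=\lim_{s,t\downarrow0}\frac{\tilde h_p(x_s,y_t)}{st}.
$$

Thus $h_p(x,y)=d(p,x)\,d(p,y)\cos\angle_p(x,y)$. The space has *nonnegative curvature* if every geodesic $x_t$ from any $p$ to any $x$ satisfies

$$
d^2(z,x_t)\ge(1-t)d^2(z,p)+t\,d^2(z,x)-t(1-t)d^2(p,x),\qquad z\in\mathcal M_X. \tag{1}
$$

Equivalently, $\tilde h_p(x_t,z)\le t\,\tilde h_p(x,z)$. The limit defining $h_p$ is then monotone, and

$$
st\,h_p(x,y)\le\tilde h_p(x_s,y_t),\qquad 0<s,t\le1. \tag{2}
$$

For a finite positive measure $Q$ with bounded support, write $|Q|$ for its mass and define

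$$
F_Q(z)=\int d^2(x,z)\,dQ(x),\qquad \mathcal E_p(Q)=F_Q(p)-\inf_zF_Q(z).
$$

A *Fréchet mean* of $Q$ is a point whose excess $\mathcal E_p(Q)$ is zero. We do not assume uniqueness, which is a delicate matter in these spaces (Huckemann and Lytchak, 2026).

### 2.2 Fréchet oblique trees and forests

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)\in\mathcal M_X\times\mathcal M_Y$, and write $P$ for the law of $X$. The target $f^\star(x)$ minimizes $\mathbb E\{d_Y^2(Y,\omega)\mid X=x\}$ over $\omega\in\mathcal M_Y$.

The forest uses a random anchor $\nu_n$ and the first $J_n$ terms of a sequence $\beta_1,\beta_2,\ldots$ of independent draws from $P$. The anchor, the directions and the training sample are mutually independent. Sample splitting achieves this, and the held-out predictors need no responses.

Each of $B_n\ge1$ trees is grown to depth $K_n$ on a subsample of size $N_n$, drawn without replacement and independently of everything else. For a node $t$ with index set $\mathcal I_t$ of size $n_t$, put

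$$
\widehat V_t=\frac1{n_t^2}\sum_{i<j,\ i,j\in\mathcal I_t}d_Y^2(Y_i,Y_j).
$$

Among the splits $\{h_{\nu_n}(x,\beta_j)\le c\}$, with $j\le J_n$ and $c\in\mathbb R$, that leave observations in both children, we choose one maximizing

$$
\Delta_t=\widehat V_t-p_{t,L}\widehat V_{t_L}-p_{t,R}\widehat V_{t_R}.
$$

Here $p_{t,L}$ and $p_{t,R}$ are the sample proportions of the children. A node with no such split is terminal. This is the gain of Chen, Qiu and Yu (2026), with $n_t^2$ in place of $n_t(n_t-1)$.

At a query point $x$, each tree gives equal weights, summing to one, to its observations in the leaf containing $x$. Let $\bar\alpha_i(x)$ be the average weight of observation $i$ over the trees. The prediction is a measurable choice

$$
\widehat f_n(x)\in\operatorname*{argmin}_{\omega\in\mathcal M_Y}\sum_{i=1}^n\bar\alpha_i(x)\,d_Y^2(Y_i,\omega).
$$

## 3 Theoretical properties

Proofs of the theorems are in Appendices 1–3. We write $X'$ for an independent copy of $X$.

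### 3.1 Stability of the score

**Assumption A1 (Curvature and boundedness).** The space $\mathcal M_X$ has nonnegative curvature, and $P$ has bounded support.

The curvature condition holds for Euclidean spaces, spheres and their quotients by compact groups of isometries. These quotients include Kendall shape spaces, unlabelled weighted networks and positive semidefinite matrices with the Bures–Wasserstein metric. It also holds for $\mathcal W_2(\mathbb R^k)$ (Ambrosio et al., 2008), for persistence diagrams (Turner et al., 2014), and for finite products of such spaces.

**Theorem 1 (Stability at Fréchet means).** *Suppose Assumption A1 holds. Let $p,q\in\mathcal M_X$ satisfy $d(p,X)\le R$ and $d(q,X)\le R$ almost surely, and*

$$
d(p,q)\le\rho,\qquad \mathcal E_p(P)\le\rho^2,\qquad \mathcal E_q(P)\le\rho^2 .
$$

*Then, for a universal constant $C$,*

$$
\sup_{|f|,|g|\le1}\Big|\mathbb E\big[f(X)g(X')\{h_p(X,X')-h_q(X,X')\}\big]\Big|\le CR\rho, \tag{3}
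$$

$$
\mathbb E\{h_p(X,X')-h_q(X,X')\}^2\le CR^3\rho . \tag{4}
$$

*In particular, if $\mu$ is a Fréchet mean of $P$ and $d(\mu,X)\le R$ almost surely, then every $\nu$ with $d(\mu,\nu)\le R$ satisfies*

$$
\mathbb E\{h_\nu(X,X')-h_\mu(X,X')\}^2\le 8CR^3\,d(\mu,\nu). \tag{5}
$$

The theorem assumes no upper curvature bound, local compactness, uniqueness or extendability of geodesics, or growth of the Fréchet function. Example 1 shows that the order in $\rho$ is optimal in both (3) and (4). It also shows that (5) fails at general anchors and in negative curvature.

### 3.2 Ridge approximation along sampled directions

Under Assumption A1, define the tangent distance at $\mu$ by

$$
d_\mu(x,y)=\lim_{t\downarrow0}\frac{d(x_t,y_t)}t=\{d^2(\mu,x)+d^2(\mu,y)-2h_\mu(x,y)\}^{1/2}.
$$

It is a metric, and $d_\mu\ge d$ by (2).

**Assumption A2 (Separable directions at $\mu$).** Some Borel set of full $P$-measure is separable for $d_\mu$.

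This holds at every point of a complete finite-dimensional space of nonnegative curvature, because its spaces of directions are compact (Burago et al., 1992).

It also holds at every $\mu\in\mathcal W_2(\mathbb R^k)$. Indeed, disintegrating the optimal plan represents the geodesic $x_t$ as the law of $Z+tV_x(Z,U)$. Here $Z\sim\mu$, $U$ is an independent uniform variable, and $V_x$ belongs to the separable space $L^2(\mu\otimes\mathrm{Leb};\mathbb R^k)$. This coupling gives $d_\mu(x,y)\le\|V_x-V_y\|_{L^2}$, and separability follows. The assumption passes to finite products.

Given the directions $(\beta_j)$, define the ridge library

$$
\mathcal G_\mu=\Big\{\sum_{j=1}^J\varphi_j\{h_\mu(\cdot,\beta_j)\}:\ J<\infty,\ \varphi_j:\mathbb R\to\mathbb R\text{ Lipschitz}\Big\}.
$$

**Theorem 2 (Ridge density).** *Suppose Assumption A1 holds, and let $\mu$ be a Fréchet mean of $P$ satisfying Assumption A2. Then $\mathcal G_\mu$ is dense in $L^2(P)$ for almost every sequence $(\beta_j)$.*

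This is a Cramér–Wold theorem with random directions, in the spirit of Cuesta-Albertos et al. (2007), in which the directions are observations. Example 2 shows that Assumption A2 cannot be removed.

**Remark 1 (Tangent principal components).** In the setting of Theorem 2, suppose $d(\mu,X)\le R$ and let $\hat\mu$ be a Fréchet mean of $X_1,\ldots,X_n$. Let $\hat\lambda_j$ be the decreasing eigenvalues of the matrix $\{h_{\hat\mu}(X_i,X_l)/n\}$, padded with zeros. Let $\lambda_j$ be those of the operator with kernel $h_\mu$ on $L^2(P)$. Then, for a universal $C'$,

$$
\mathbb E\sum_j(\hat\lambda_j-\lambda_j)^2\le C'\{R^3\,\mathbb E\,d(\hat\mu,\mu)+R^4/n\}.
$$

To see this, note that $d(\hat\mu,\mu)\le2R$ and apply (5) to the empirical law, with mean $\hat\mu$ and second anchor $\mu$. Appendix 2 shows that $h_\mu(x,y)=\langle\Phi(x),\Phi(y)\rangle$ with $\|\Phi\|\le R$. The sample second-moment operator of $\Phi(X)$ has mean squared Hilbert–Schmidt error at most $R^4/n$. Two applications of the Hoffman–Wielandt inequality give the bound. No sample splitting is needed here.

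### 3.3 Consistency of the forest

**Assumption A3 (Anchor estimation).** There is a nonempty compact set $\mathcal K$ of Fréchet means of $P$, each satisfying Assumption A2, such that $d(\nu_n,\mathcal K)\to0$ in probability.

**Assumption A4 (Response space and identification).** The space $\mathcal M_Y$ is compact, and $d_Y^2$ has negative type. Equivalently, $\mathcal M_Y$ is isometric to a compact subset of a Hilbert space. The minimizer $f^\star(x)$ is unique for $P$-almost every $x$.

**Theorem 3 (Forest consistency).** *Suppose Assumptions A1, A3 and A4 hold, and*

$$
K_n\to\infty,\qquad J_n\to\infty,\qquad 2^{K_n}\log(J_nN_n)/N_n\to0. \tag{6}
$$

*Then, for any deterministic sequence $B_n\ge1$,*

$$
\mathbb E\int d_Y^2\{\widehat f_n(x),f^\star(x)\}\,dP(x)\longrightarrow0. \tag{7}
$$

Suppose $\nu_n$ is a Fréchet mean of an independent sample whose size tends to infinity. Then Assumption A3 holds for every bounded law on a complete finite-dimensional space of nonnegative curvature. In that case the sample means stay in a compact ball, on which the empirical Fréchet functions converge uniformly. It also holds on $\mathcal W_2(\mathbb R^k)$, where barycentres of a $W_2$-convergent sequence of laws are precompact and accumulate only at barycentres of the limit (Le Gouic and Loubes, 2017).

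On these spaces and their finite products, boundedness is therefore the only condition on the predictor law. The theorem gives no convergence rate, and it does not cover an anchor computed from the training sample itself.

### 3.4 Polyhedral predictor spaces

We now drop Assumption A1. Let $\mathcal M_X$ be a connected complex of finitely many Euclidean convex polyhedra, possibly unbounded, glued isometrically along faces and given its length metric. A neighbourhood of any point $\mu$ is isometric to a neighbourhood of the apex of its tangent cone $T_\mu$. This is the Euclidean cone over a finite spherical complex (Bridson and Haefliger, 1999, Chapter I.7). Write $\log_\mu x\in T_\mu$ for the initial velocity of the chosen geodesic from $\mu$ to $x$.

**Theorem 4 (Anchors on polyhedral complexes).** *Let $\mathcal M_X$ be such a complex, let $P$ have bounded support, and fix any $\mu\in\mathcal M_X$. Draw the $\beta_j$ independently from a law with full support in $\mathcal M_X$. Almost surely, the closure of $\mathcal G_\mu$ in $L^2(P)$ consists exactly of the square-integrable functions of $\log_\mu X$.*

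*With $\nu_n=\mu$ and (6), conclusion (7) holds for all responses satisfying Assumption A4 if and only if $X$ is almost surely a measurable function of $\log_\mu X$.*

Thus a singularity at the anchor causes no loss, even though the score is not bilinear there. Information is lost only when geodesics branch after leaving the anchor.

## 4 Examples

**Example 1 (Sharpness of Theorem 1).** On the real line, take $X=\pm1$ with equal probabilities, $p=0$, $q=\rho\le1$ and $f=g=\mathbf 1_{\{1\}}$. The left side of (3) is at least $\rho/4$.

Next let $X$ be uniform on the unit circle, with angles in $(-\pi,\pi]$. Take the Fréchet mean $\mu=0$ and put $\nu=\rho$. For small $\rho$, the two scores differ by at least $\pi$ when $X<-\pi+\rho$ and $1\le X'\le2$. The left side of (5) is therefore at least $\rho/4$.

If $X$ is instead uniform on the angles $\{\pi/2,\pi\}$, then $0$ is not a mean. The scores of this pair at the anchors $\rho$ and $-\rho$ tend to $\pi^2/2$ and $-\pi^2/2$, so there is no continuity at $0$.

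Finally, let $X$ be uniform on the tips of a tripod with unit legs, so that $\mu$ is the centre. Moving the anchor by $\rho$ along one leg changes the score of the other two tips from $-1$ to $(1+\rho)^2$. Hence (5) fails without the curvature assumption.

**Example 2 (A Fréchet mean at which every score vanishes).** Let $\mathcal M_X$ consist of the countable multisets $z=\{(u_j,t_j)\}\subset\mathbb R^2\times(0,\infty)$ with $\sum_j t_j^2<\infty$. The squared distance is the least cost of a partial matching. A matched pair costs its squared Euclidean distance, and an unmatched point costs $t_j^2$. This space of generalized persistence diagrams is complete, separable, geodesic and nonnegatively curved (Che et al., 2024, who also describe its directions at the empty diagram).

Let $X$ be the single point $(U,1)$, with $U$ uniform on a disc of area $4\pi$. Then

$$
d^2(X,z)=1+\sum_jt_j^2-\sup_j\,(2t_j-|U-u_j|^2)_+ .
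$$

Since $\int_{\mathbb R^2}(2t-|u|^2)_+\,du=2\pi t^2$, we have $F_P(z)\ge1+\frac12\sum_jt_j^2$. The empty diagram $\mu$ is thus the unique Fréchet mean, and $F_P$ grows quadratically around it.

The geodesic from $\mu$ to $z$ is $\{(u_j,st_j)\}$, $0\le s\le1$, so

$$
h_\mu(X,z)=\lim_{s\downarrow0}\ \sup_j\Big(t_j-\frac{|U-u_j|^2}{2s^2}\Big)_+ .
$$

Only finitely many $t_j$ exceed any positive level. The limit is therefore zero unless $U$ equals some $u_j$. Hence $h_\mu(X,z)=0$ almost surely for every $z$, and $\mathcal G_\mu$ contains only $P$-almost surely constant functions.

**Example 3 (Phylogenetic trees).** Let $\mathcal M_X$ be the space of rooted trees with at least three leaves (Billera et al., 2001). It is a cone whose apex is the star tree, and $\log_\mu$ is the identity at that anchor. By Theorem 4, the star tree gives consistency for every bounded predictor law.

No other anchor does. Suppose $\mu$ has an interior edge $e$ of positive length. Extend its topology to a binary tree, and let $e',e''$ be the two edges that can replace $e$. Form $x'$ and $x''$ from $\mu$ by deleting $e$ and inserting $e'$ or $e''$ with unit length. The two geodesics from $\mu$ have equal length, and both begin by shrinking $e$ alone. Thus $\log_\mu x'=\log_\mu x''$, and no split separates $x'$ from $x''$.

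A Fréchet mean can be such an anchor. With three leaves the space consists of three rays. Masses $3/5,1/5,1/5$ at distance one along these rays have their mean at distance $1/5$ along the first. At that anchor, the other two support points are indistinguishable.

## References

Alexander, S., Kapovitch, V. and Petrunin, A. (2024). *Alexandrov Geometry: Foundations*. American Mathematical Society.

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Billera, L. J., Holmes, S. P. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27.

Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Burago, Yu., Gromov, M. and Perelman, G. (1992). A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys* 47.

Cattaneo, M. D., Chandak, R. and Klusowski, J. M. (2024). Convergence rates of oblique regression trees for flexible function libraries. *Ann. Statist.* 52.

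Che, M., Galaz-García, F., Guijarro, L. and Membrillo Solis, I. (2024). Metric geometry of spaces of persistence diagrams. *J. Appl. Comput. Topol.* 8.

Chen, J., Qiu, R. and Yu, Z. (2026). Fréchet oblique forest for non-Euclidean regression. arXiv preprint.

Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Adv. Neural Inf. Process. Syst.* 23.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.

Delalande, A. and Mérigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172.

Fletcher, P. T., Lu, C., Pizer, S. M. and Joshi, S. (2004). Principal geodesic analysis for the study of nonlinear statistics of shape. *IEEE Trans. Med. Imaging* 23.

Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

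Lang, U. and Schroeder, V. (1997). Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7.

Le Gouic, T. (2020). A note on flatness of non separable tangent cone at a barycenter. *C. R. Math.* 358.

Le Gouic, T. and Loubes, J.-M. (2017). Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* 168.

Lin, Y. and Lin, Z. (2025). Binary regression and classification with covariates in metric spaces. *Biometrics* 81.

Otsu, Y. and Shioya, T. (1994). The Riemannian structure of Alexandrov spaces. *J. Differential Geom.* 39.

Petrunin, A. (2007). Semiconcave functions in Alexandrov's geometry. *Surv. Differ. Geom.* 11.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49.

Strichartz, R. S. (1982). Radon inversion—variations on a theme. *Amer. Math. Monthly* 89.

Sturm, K.-T. (1999). Metric spaces of lower bounded curvature. *Expo. Math.* 17.

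Turner, K., Mileyko, Y., Mukherjee, S. and Harer, J. (2014). Fréchet means for distributions of persistence diagrams. *Discrete Comput. Geom.* 52.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101.

Yokota, T. (2012). A rigidity theorem in Alexandrov spaces with lower curvature bound. *Math. Ann.* 353.

Zhan, H., Liu, Y. and Xia, Y. (2022). Consistency of oblique decision tree and its boosting and random forest. arXiv:2211.12653.

## Appendix 1

### Preliminary lemmas

Assume nonnegative curvature, and write

$$
D_p(x,z)=d^2(p,x)+d^2(p,z)-2h_p(x,z)-d^2(x,z),\qquad H_p(Q)=\iint h_p\,dQ\,dQ .
$$

The remainder $D_p$ is symmetric, vanishes on the diagonal, and is nonnegative by (2).

We use the inequality of Lang and Schroeder (1997) and Sturm (1999): for any choice of geodesics from $p$,

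$$
H_p(Q)\ge0\quad\text{for every finitely supported positive measure }Q. \tag{8}
$$

It extends to positive measures with bounded support by the law of large numbers for V-statistics.

The first lemma is known (Yokota, 2012; Le Gouic, 2020). We include its short proof.

**Lemma A1.** *Let $m$ be a Fréchet mean of $Q$. For every $z$, we have $\int h_m(x,z)\,dQ(x)=0$ and*

$$
\int D_m(x,z)\,dQ(x)=|Q|\,d^2(m,z)-\mathcal E_z(Q). \tag{9}
$$

*In particular, both $\mathcal E_z(Q)$ and the integral in (9) are at most $|Q|\,d^2(m,z)$. For bounded measurable $f$, we have $H_m(fQ)\ge0$ and*

$$
\Big\{\int f(x)h_m(x,z)\,dQ(x)\Big\}^2\le d^2(m,z)\,H_m(fQ). \tag{10}
$$

*Proof.* Put $r=d(m,z)$. By (2),

$$
0\le F_Q(z_t)-F_Q(m)\le-2t\int h_m(x,z)\,dQ(x)+|Q|t^2r^2 .
$$

The integral is therefore nonpositive for every $z$, and $H_m(Q)\le0$. Applying (8) to $Q+\lambda\delta_z$ and letting $\lambda\downarrow0$ shows that the integral is zero. This gives (9).

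Now apply (8) to $(1+\varepsilon f)Q+\lambda\delta_z$ to obtain

$$
\varepsilon^2H_m(fQ)+2\varepsilon\lambda\int f(x)h_m(x,z)\,dQ(x)+\lambda^2r^2\ge0
$$

for small $|\varepsilon|$ and all $\lambda\ge0$. By homogeneity, this quadratic form is nonnegative everywhere. The remaining claims follow. ∎

**Reduction to finite support.** It suffices to prove (3) and (4) for finitely supported $P$. Indeed, the empirical laws $P_n$ converge to $P$ in $W_2$ almost surely, and $|F_{P_n}^{1/2}-F_P^{1/2}|\le W_2(P_n,P)$ everywhere. So the hypotheses eventually hold for $P_n$ with any $\rho'>\rho$. For fixed $f,g$, the expectations in (3) and (4) are limits of the corresponding V-statistics.

We may also assume that Fréchet means exist. An ultrapower of $\mathcal M_X$ is a geodesic space of nonnegative curvature that contains $\mathcal M_X$ isometrically (Alexander et al., 2024). For $Q$ finitely supported in $\mathcal M_X$, passing to the ultrapower leaves $\inf F_Q$ unchanged, and a minimizing sequence defines a minimizer. We work in the ultrapower, keeping the chosen geodesics and choosing further ones arbitrarily. Every measure whose mean is taken below is finitely supported in $\mathcal M_X$.

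Given an anchor $p$, let $Q_t$ be the image of $Q$ under $x\mapsto x_t$. The next lemma is an averaged counterpart of the comparison for radial curves (Petrunin, 2007).

**Lemma A2 (Contraction of the excess).** *For $0<t<1$, we have $\mathcal E_p(Q_t)\le t^2\mathcal E_p(Q)$.*

*Proof.* Normalize $|Q|=1$. For $s\ge0$, put

$$
a(s)=\mathcal E_p(Q+s\delta_p)=\max_z\{F_Q(p)-F_Q(z)-s\,d^2(p,z)\},
$$

and let $m_s$ be a maximizer. The function $a$ is convex and nonincreasing, and $a'(s)=-d^2(p,m_s)$ wherever it is differentiable. Lemma A1 gives $a(s)\le(1+s)d^2(p,m_s)$. Hence $(1+s)a(s)$ is nonincreasing on $(0,\infty)$, and is at most $a(0)=\mathcal E_p(Q)$.

By (1),

$$
F_{Q_t}(p)-F_{Q_t}(z)\le t\{F_Q(p)-F_Q(z)\}-(1-t)d^2(p,z).
$$

Taking $s=(1-t)/t$ gives $\mathcal E_p(Q_t)\le t\,a(s)\le t^2\mathcal E_p(Q)$. ∎

**Lemma A3 (Approximate means).** *Suppose $\mathcal E_p(P)\le\rho^2$ with $\rho>0$. For any $z$, any geodesic from $p$ to $z$, and $r=d(p,z)$,*

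$$
-2\rho r\le\mathbb E\,h_p(X,z)\le\rho r,\qquad \mathbb E\,D_p(X,z)\le\rho^2+4\rho r+r^2 .
$$

*Proof.* Assume $r>0$. By (2) and Lemma A2,

$$
2tu\,\mathbb E\,h_p(X,z)-u^2r^2\le F_{P_t}(p)-F_{P_t}(z_u)\le t^2\rho^2 .
$$

Taking $u=t\rho/r$ with $t$ small gives the upper bound.

For the lower bound, let $m$ be a mean of $P_t+\delta_p$. Then $d^2(m,p)\le F_{P_t}(p)-F_{P_t}(m)\le t^2\rho^2$. Lemma A1 gives

$$
F_{P_t}(z_u)+u^2r^2\le F_{P_t}(p)+2(ur+t\rho)^2 .
$$

Equivalently,

$$
-\frac{\mathbb E\,\tilde h_p(X_t,z_u)}{tu}\le2\rho r+\frac{t\rho^2}{u}.
$$

Take $t=u^2$ and let $u\downarrow0$.

The last claim follows from $\mathbb E\,D_p(X,z)=F_P(p)-F_P(z)+r^2-2\,\mathbb E\,h_p(X,z)$. ∎

We also need two elementary bounds. The triangle inequality gives $d^2(z,x)\ge\{d(o,z)-d(o,x)\}^2$ for any point $o$. Integrating shows that every mean $m$ of $Q$ satisfies

$$
d(o,m)\le\frac2{|Q|}\int d(o,x)\,dQ(x),\qquad
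\mathcal E_o(Q)\le\frac1{|Q|}\Big\{\int d(o,x)\,dQ(x)\Big\}^2 . \tag{11}
$$

### Proof of Theorem 1

Rescale so that $R=1$. The claims are trivial if $\rho=0$ or $\rho\ge1$, so assume $0<\rho<1$. Fix a function $0\le g\le1$ and put

$$
G=gP,\qquad Q=G+\rho^{-1}\delta_q .
$$

Then $\rho^{-1}\le|Q|\le\rho^{-1}+1\le2/\rho$. Also $\int d(p,x)\,dQ\le2$ and $\int d(q,x)\,dQ\le1$.

We estimate the single number $\mathcal E_p(Q)$ from below using angles at $p$, and from above using angles at $q$.

*Step 1: angles at $p$.* Contract towards $p$, and let $m$ be a mean of $Q_t$. By (11), $r=d(p,m)\le4t\rho$. Integrating (9) against $Q_t$ gives

$$
\iint d^2\,dQ_t\,dQ_t=2|Q|F_{Q_t}(m)-\iint D_m\,dQ_t\,dQ_t .
$$

Consequently,

$$
\iint\tilde h_p\,dQ_t\,dQ_t=|Q|\,\mathcal E_p(Q_t)+\tfrac12\iint D_m\,dQ_t\,dQ_t . \tag{12}
$$

The heavy atom contributes nothing when paired with itself, because $D_m(q_t,q_t)=0$. Since $D_m$ is symmetric and nonnegative, and $G_t\le P_t$, it follows that

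$$
\tfrac12\iint D_m\,dQ_t\,dQ_t\le\iint D_m\,dP_t\,dQ_t .
$$

Expressing the squared distances in (9) through $\tilde h_p$ gives, for every $x$,

$$
\int D_m(x,y)\,dQ_t(y)=-\mathcal E_p(Q_t)+|Q|\{r^2-2\tilde h_p(x,m)\}+2\int\tilde h_p(x,y)\,dQ_t(y).
$$

By (2) and Lemma A3, $\int\tilde h_p(x,m)\,dP_t(x)\ge t\,\mathbb E\,h_p(X,m)\ge-2t\rho r$. Since $|Q|(r^2+4t\rho r)\le64t^2\rho$, we obtain

$$
\iint D_m\,dP_t\,dQ_t\le64t^2\rho+2\iint\tilde h_p\,dP_t\,dQ_t .
$$

Insert this in (12), apply Lemma A2, divide by $t^2$ and let $t\downarrow0$. Lemma A3 gives $\iint h_p\,dP\,dQ\le2\rho$, and (11) gives $\mathcal E_p(Q)\le4\rho$. Hence

$$
H_p(Q)\le|Q|\,\mathcal E_p(Q)+68\rho\le\rho^{-1}\mathcal E_p(Q)+72\rho . \tag{13}
$$

*Step 2: angles at $q$.* Let $z$ be a mean of $Q$. Now put $r=d(q,z)$ and $b=\int h_q(x,z)\,dG(x)$. By (11), $r\le2\rho$. Lemma A3 gives $\mathbb E\,D_q(X,z)\le13\rho^2$, so

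$$
F_Q(z)\ge F_G(q)-2b+r^2/\rho-13\rho^2 .
$$

Apply (8) at $q$ to the positive measure $P-G+\rho^{-1}\delta_z$:

$$
0\le H_q(P-G)+2\rho^{-1}\{\mathbb E\,h_q(X,z)-b\}+r^2/\rho^2 .
$$

By Lemma A3, $\mathbb E\,h_q(X,z)\le2\rho^2$ and

$$
H_q(P-G)-H_q(G)=\int\{1-2g(y)\}\,\mathbb E\,h_q(X,y)\,dP(y)\le2\rho .
$$

Thus $2b-r^2/\rho\le\rho H_q(G)+6\rho^2$, and

$$
\min F_Q\ge F_G(q)-\rho H_q(G)-19\rho^2 .
$$

Put $u=\int h_p(x,q)\,dG(x)$. Since $\mathbb E\,D_p(X,q)\le6\rho^2$, we have $F_G(q)\ge F_G(p)-2u-6\rho^2$. Therefore

$$
\mathcal E_p(Q)\le\rho H_q(G)+2u+d^2(p,q)/\rho+25\rho^2 . \tag{14}
$$

*Step 3: proof of (3).* By definition,

$$
H_p(Q)=H_p(G)+2u/\rho+d^2(p,q)/\rho^2 .
$$

The last two terms cancel when (13) and (14) are combined, leaving

$$
H_p(gP)\le H_q(gP)+97\rho .
$$

The hypotheses are symmetric in $p$ and $q$, so the same bound holds with the anchors exchanged.

Let $A(f,g)$ be the bilinear form in (3). We have shown that $|A(g,g)|\le97\rho$ for $0\le g\le1$. For $0\le f,g\le1$, polarization through $(f+g)/2$ gives $|A(f,g)|\le3\cdot97\rho$. Splitting $f$ and $g$ into positive and negative parts proves (3).

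*Step 4: approximation by a Hilbert inner product.* Let $m$ be a mean of $P+\delta_p$, so that $d^2(m,p)\le\mathcal E_p(P)\le\rho^2$. By Lemma A1, the matrix of $h_m$ on the finite support of $P$ is positive semidefinite. Write it as $\langle\Phi(x),\Phi(x')\rangle$, where $\|\Phi(x)\|=d(m,x)\le2$. By (10), each point $z$ has a vector $w_z$ such that

$$
h_m(x,z)=\langle\Phi(x),w_z\rangle\quad(x\in\operatorname{supp}P),\qquad\|w_z\|\le d(m,z).
$$

Fix $y\in\operatorname{supp}P$. Let $z=y_\rho$ lie on the geodesic from $p$ to $y$, and join $p$ to $z$ along that geodesic. Then $d(p,z)\le\rho$ and $d(m,z)\le2\rho$. The vector $\Psi(y)=(w_z-w_p)/\rho$ therefore has norm at most $3$. Expanding at $p$ and at $m$ gives

$$
\begin{aligned}
d^2(x,z)-d^2(x,p)&=d^2(p,z)-2\rho\,h_p(x,y)-D_p(x,z)\\
&=d^2(m,z)-d^2(m,p)-2\rho\langle\Phi(x),\Psi(y)\rangle-D_m(x,z)+D_m(x,p).
\end{aligned}
$$

The three squared distances on the right sum to at most $6\rho^2$. By Lemmas A3 and A1, the three remainders have $P$-integrals at most $6\rho^2$, $8\rho^2$ and $2\rho^2$. Hence $k_p(x,y)=\langle\Phi(x),\Psi(y)\rangle$ satisfies

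$$
\mathbb E\,|h_p(X,X')-k_p(X,X')|\le11\rho .
$$

Construct $k_q$ in the same way.

*Step 5: proof of (4) and (5).* Grothendieck's inequality (Pisier, 2012) states that, for a universal $K_G$, every real matrix $(a_{ij})$ and all vectors $u_i,v_j$ in the unit ball of a Hilbert space,

$$
\Big|\sum_{i,j}a_{ij}\langle u_i,v_j\rangle\Big|\le K_G\sup_{|s_i|,|t_j|\le1}\Big|\sum_{i,j}a_{ij}s_it_j\Big| .
$$

Put $\Delta=h_p-h_q$, so that $|\Delta|\le2$. Apply the inequality to the matrix $\Delta(x,y)P\{x\}P\{y\}$. Step 4 gives

$$
\mathbb E\,\Delta^2\le\mathbb E\{\Delta(k_p-k_q)\}+44\rho\le12K_G\sup_{|f|,|g|\le1}|A(f,g)|+44\rho .
$$

With (3), this proves (4).

Finally, if $\mu$ is a mean of $P$, then $\mathcal E_\nu(P)\le d^2(\mu,\nu)$ by Lemma A1. Thus (5) is (4) with radius $2R$. ∎

## Appendix 2

### Proof of Theorem 2

Let $S$ be the set in Assumption A2. Its $d_\mu$-balls are Borel, and its $d_\mu$-open sets are countable unions of balls. So $P$ is a Borel law on the separable metric space $(S,d_\mu)$. Replace $S$ by the support of $P$ in this metric. Almost surely, the sequence $(\beta_j)$ lies in $S$ and is $d_\mu$-dense there.

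The kernel $h_\mu$ is $d_\mu$-continuous, and $H_\mu(fP)\ge0$ for bounded $f$ by Lemma A1. Take $f$ to be a linear combination of normalized indicators of small $d_\mu$-balls. In the limit, $h_\mu$ is positive semidefinite on $S$. Hence

$$
h_\mu(x,y)=\langle\Phi(x),\Phi(y)\rangle,\qquad x,y\in S,
$$

for a bounded measurable map $\Phi$ into a separable Hilbert space. Since $\|\Phi(x)-\Phi(y)\|=d_\mu(x,y)\ge d(x,y)$, the variable $X$ is a continuous function of $\Phi(X)$.

The rest follows the usual argument for universal kernels (Christmann and Steinwart, 2010). Let $g\in L^2(P)$ be orthogonal to $\mathcal G_\mu$. For each integer $k\ge0$, we have $\mathbb E\{g(X)h_\mu(X,\beta)^k\}=0$ at every $\beta=\beta_j$. By continuity this holds for all $\beta\in S$. Integrating against $g(\beta)\,dP(\beta)$ gives

$$
\big\|\mathbb E\{g(X)\Phi(X)^{\otimes k}\}\big\|^2=0 .
$$

Summing the exponential series shows that $\mathbb E\{g(X)e^{i\langle\Phi(X),w\rangle}\}=0$ for every $w$. By uniqueness of characteristic functionals, $\mathbb E\{g(X)\mid\Phi(X)\}=0$. Thus $g=0$. ∎

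### A Cramér–Wold lemma for polyhedral cones

In a Euclidean cone, write $\langle x,y\rangle=|x||y|\cos\angle(x,y)$. The next proof uses the moment argument behind the local support theorem of Strichartz (1982), inside an induction over tangent cones.

**Lemma A4.** *Let $T$ be the Euclidean cone over a finite spherical complex, and let $\sigma$ be a finite signed measure on $T$ with compact support. If $\int\varphi(\langle x,\beta\rangle)\,d\sigma(x)=0$ for all $\beta\in T$ and all smooth $\varphi$, then $\sigma=0$.*

*Proof.* We use induction on the dimension of $T$. The total mass of $\sigma$ is zero. This settles dimension zero, and also the case where $\sigma$ is carried by the apex.

Otherwise, suppose $\sigma\ne0$. Choose a point $v$ of largest norm in its support, and rescale so that $|v|=1$. Near $v$, the spherical complex agrees with the suspension of its link at $v$ (Bridson and Haefliger, 1999, Chapters I.5 and I.7). An open neighbourhood $U$ of $v$ therefore has coordinates $(t,y)\in\mathbb R\times T'$, where $T'$ is a cone of the same kind and of smaller dimension. In these coordinates,

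$$
v=(1,0),\qquad\langle(t,y),(t',y')\rangle=tt'+\langle y,y'\rangle .
$$

On the support, $d^2(x,v)\le2-2\langle x,v\rangle$. Choose $\eta>0$ so that every support point with $\langle x,v\rangle\ge1-2\eta$ lies in $U$.

Fix $b\in T'$ and a smooth $\varphi$ that vanishes on $(-\infty,1-\eta]$. For small $\tau\ge0$ and $\beta=(1,\tau b)$, the function $\varphi(\langle\cdot,\beta\rangle)$ vanishes on the support outside $U$. Hence

$$
\int_U\varphi(t+\tau\langle y,b\rangle)\,d\sigma(t,y)=0 .
$$

Differentiating $k$ times at $\tau=0+$ gives $\int_U\varphi^{(k)}(t)\langle y,b\rangle^k\,d\sigma=0$.

Let $\psi$ be any smooth function that vanishes on $(-\infty,1-\eta]$. For each $k$, it equals $\varphi^{(k)}$ for some admissible $\varphi$. Let $\sigma_\psi$ be the image of $\psi(t)\,\sigma|_U$ under $(t,y)\mapsto y$. This measure has compact support, and every moment of $\langle\cdot,b\rangle$ under it vanishes. By polynomial approximation, it satisfies the hypothesis of the lemma on $T'$. So $\sigma_\psi=0$ by induction.

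Since $\psi$ is arbitrary, $\sigma$ vanishes on $U\cap\{t>1-\eta\}$. This contradicts the choice of $v$ in the support. ∎

## Appendix 3

### Proof of Theorem 3

Identify $\mathcal M_Y$ with a compact subset, of diameter $D_Y$, of a separable Hilbert space $\mathbb H$. Put $m(x)=\mathbb E(Y\mid X=x)\in\mathbb H$, and write $\|\cdot\|_2$ for norms in $L^2(P)$. Fix $\delta>0$.

*Step 1: approximation at the estimated anchor.* We show that there is a deterministic $V<\infty$ with the following property. For all large $n$, with probability at least $1-3\delta$ over the anchor and directions, there is a finite sum

$$
g(x)=z_0+\sum_{l\ge1}z_l\mathbf 1\{h_{\nu_n}(x,\beta_{j_l})\le c_l\},\qquad j_l\le J_n,
$$

with $z_l\in\mathbb H$, such that

$$
\sum_{l\ge1}\|z_l\|\le V,\qquad\|g-m\|_2\le3\delta . \tag{15}
$$

Fix $\mu\in\mathcal K$ and apply Theorem 2 to finitely many coordinates of $m$. There are deterministic $J$ and $L$ such that, with probability at least $1-\delta$, some $L$-Lipschitz maps $\varphi_j:\mathbb R\to\mathbb H$ satisfy

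$$
\Big\|m-\sum_{j\le J}\varphi_j\{h_\mu(\cdot,\beta_j)\}\Big\|_2\le\delta .
$$

Replacing $\mu$ by a fixed $\nu$ changes the sum by at most $L\sum_{j\le J}\|h_\nu(\cdot,\beta_j)-h_\mu(\cdot,\beta_j)\|_2$. By (5), this has expectation $O\{d(\mu,\nu)^{1/2}\}$. For each $\nu$ in a small enough ball around $\mu$, the change is therefore at most $\delta$ with probability at least $1-\delta$.

For such $\nu$, the scores lie in a fixed bounded interval $I$. On $I$, each $\varphi_j$ is a uniform limit of step functions whose jumps have total norm at most $L|I|$. This gives (15) at the anchor $\nu$, with $V=JL|I|$.

Finitely many of these balls cover $\mathcal K$. By Assumption A3, $\nu_n$ lies in their union with probability tending to one. Since $\nu_n$ is independent of the directions and $J_n\to\infty$, the claim follows.

*Step 2: training error.* Condition on the anchor and directions, suppose (15) holds, and consider one tree. Let $\widehat m_k$ be its leafwise average in $\mathbb H$ at depth $k$. Write $\widehat L(f)$ for the average of $\|Y_i-f(X_i)\|^2$ over its subsample, and put $L(f)=\mathbb E\|Y-f(X)\|^2$.

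We follow the greedy argument of Cattaneo et al. (2024). With our normalization, $\widehat V_t$ is the node variance, and

$$
\Delta_t=p_{t,L}\,p_{t,R}\,\|\bar Y_{t_L}-\bar Y_{t_R}\|^2 .
$$

Let $\Delta_t^*$ be the gain of the chosen split, or zero if there is none. Let $\mathrm{av}_t$ denote averaging over the node. For any candidate split with indicator $\mathbf 1_L$,

$$
\|\mathrm{av}_t\{(Y-\bar Y_t)\mathbf 1_L\}\|=p_{t,L}\,p_{t,R}\|\bar Y_{t_L}-\bar Y_{t_R}\|\le\tfrac12(\Delta_t^*)^{1/2},
$$

where the left side is zero if a child is empty. Centring $Y-g$ within the node can only reduce its mean square. Hence

$$
\mathrm{av}_t\|Y-\bar Y_t\|^2-\mathrm{av}_t\|Y-g\|^2\le2\,\mathrm{av}_t\langle Y-\bar Y_t,g\rangle\le V(\Delta_t^*)^{1/2}.
$$

Averaging over the leaves at depth $k$ and using Jensen's inequality gives

$$
\widehat L(\widehat m_k)-\widehat L(g)\le V\{\widehat L(\widehat m_k)-\widehat L(\widehat m_{k+1})\}^{1/2}.
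$$

The decrements on the right are nonnegative and sum to at most $D_Y^2$. One of the first $K_n$ is therefore at most $D_Y^2/K_n$, and

$$
\widehat L(\widehat m_{K_n})\le\widehat L(g)+VD_YK_n^{-1/2}. \tag{16}
$$

*Step 3: prediction error.* The leaf values lie in the closed convex hull of $\mathcal M_Y$, which is compact. Take an $\varepsilon$-net of this hull, of size $M_\varepsilon$. On $N_n$ points, trees of depth at most $K_n$ with candidate splits and leaf values in the net produce at most $\{J_n(N_n+1)M_\varepsilon\}^{2^{K_n}}$ loss vectors. Symmetrization and the maximal inequality for finite classes give

$$
\mathbb E\,|L(\widehat m_{K_n})-\widehat L(\widehat m_{K_n})|\le4D_Y\varepsilon+CD_Y^2\Big[\frac{2^{K_n}\log\{J_n(N_n+1)M_\varepsilon\}}{N_n}\Big]^{1/2}.
$$

By (6), and since $\varepsilon$ is arbitrary, the left side tends to zero uniformly in the anchor and directions.

For any $f$, we have $L(f)-L(m)=\|f-m\|_2^2$. Combining (15) and (16), and removing the conditioning, gives

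$$
\limsup_n\mathbb E\|\widehat m_{K_n}-m\|_2^2\le9\delta^2+3\delta D_Y^2 .
$$

Let $\delta\downarrow0$. By convexity, the forest average $\bar m_n(x)=\sum_i\bar\alpha_i(x)Y_i$ also satisfies $\mathbb E\|\bar m_n-m\|_2^2\to0$.

*Step 4: Fréchet predictions.* Expanding squares shows that $\widehat f_n(x)$ is a point of $\mathcal M_Y$ nearest to $\bar m_n(x)$. Likewise, $f^\star(x)$ is the unique point nearest to $m(x)$, for almost every $x$. On a compact set, nearest points converge whenever their arguments converge to a point with a unique nearest point.

Passing to almost surely convergent subsequences shows that $d_Y\{\widehat f_n(X),f^\star(X)\}\to0$ in probability, for $X$ independent of the forest. Boundedness gives (7). ∎

### Proof of Theorem 4

Since $h_\mu(x,\beta)=\langle\log_\mu x,\log_\mu\beta\rangle$, every element of $\mathcal G_\mu$ is a function of $\log_\mu x$.

Let $g\in L^2(P)$ be orthogonal to $\mathcal G_\mu$, and let $\sigma$ be the image of $gP$ under $\log_\mu$. Its support is compact, because closed bounded subsets of $T_\mu$ are compact. Almost surely, the vectors $\log_\mu\beta_j$ are dense in a neighbourhood of the apex. By homogeneity and continuity, $\sigma$ satisfies the hypothesis of Lemma A4. Thus $\sigma=0$, which means that $\mathbb E\{g(X)\mid\log_\mu X\}=0$. This identifies the closure of $\mathcal G_\mu$.

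If $X$ is almost surely a function of $\log_\mu X$, the library is dense in $L^2(P)$. Then (15) holds at the fixed anchor without any appeal to Theorem 1. Steps 2–4 above do not use curvature, so (7) follows.

Otherwise, some Borel set $A$ satisfies $\mathbb E\operatorname{Var}\{\mathbf 1_A(X)\mid\log_\mu X\}>0$. Take $\mathcal M_Y=[0,1]$ and $Y=\mathbf 1_A(X)$. Every forest prediction is a function of $\log_\mu x$, so its risk is at least this positive number for all $n$. ∎
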